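# Point-to-Hyperplane Nearest Neighbor Search Beyond Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-to-Hyperplane Nearest Neighbor Search (P2HNNS) asks which of $n$ stored points is closest to a query hyperplane. The Nearest Hyperplane hashing (NH) of Huang, Lei, and Tung handles unnormalized data. However, for points in the unit ball, a fixed approximation ratio, and a small search radius $\varepsilon$, it needs almost quadratic space and has query exponent $1-\Theta(\varepsilon^2)$.

We replace hash tables with an index that evaluates many low-degree polynomials at the query. Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$. For points in the unit ball of any dimension $d$, our index uses $O(nd+n^{1+\delta})$ space. It answers each fixed query with additive error $\varepsilon$, with probability $1-o(1)$, in time $O(dn^{1-\eta})$, where $\eta=\Omega(\delta\sqrt{\varepsilon}/\log^4(1/\varepsilon))$. For fixed $\delta$ and small $\varepsilon$, this beats the lower bound for hashing in the list-of-points model, as well as the best bound we know for batched queries. A second index returns the exact answer, with probability $1-o(1)$, when points and normal vectors have bounded integer coordinates and $d=O(\log n)$. The results are asymptotic, and their hidden constants are large.

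**CCS CONCEPTS:** Theory of computation → Nearest neighbor algorithms.

**KEYWORDS:** Hyperplane Queries; Nearest Neighbor Search; Polynomial Method; Locally Decodable Codes

## 1 INTRODUCTION

Finding the data point closest to a decision boundary is a basic step in active learning and other margin-based methods. We use the notation of Huang, Lei, and Tung [14]. A database $\mathcal D\subset\mathbb R^{d-1}$ has $n$ points. A query $q=(w;q_d)\in\mathbb R^d$ describes a hyperplane with normal vector $w\neq0$, and

$$d_{P2H}(p,q)=\frac{|\langle p,w\rangle+q_d|}{\|w\|}.\tag{1}$$

We write $p^*$ for a point of $\mathcal D$ that minimizes this distance.

Early hyperplane hashing schemes [15, 18, 19] assume unit-length data. NH [14, Theorem 3.2] drops this assumption through a quadratic transformation to Euclidean Nearest Neighbor Search (NNS). It separates distance $R$ from distance $cR$ with $O(n^{1+\rho})$ space and $O(n^\rho(d^2+\log n))$ query time. We call $1-\rho$ the *saving* of a scheme. For data in the unit ball, with $c$ and the bucket width fixed, the saving of NH is $\Theta(R^2)$ as $R\to0$.

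Some dependence on $R$ is to be expected. A $c$-approximate answer reveals whether a point lies on the hyperplane, and therefore solves Orthogonal Vectors [22]. The question is how quickly the saving must decay. Better hash functions have limited room to help: in the list-of-points model of hashing [5], the saving for additive error $\varepsilon$ is $O(\varepsilon)$ even with quadratic space (Section 4).

### 1.1 Our Contributions

We give two randomized schemes. Both answer queries one at a time, and their guarantees hold for each query chosen independently of the index.

The **Peak Scheme** (PS, Theorem 3.1) accepts arbitrary real data in a ball of radius $\Lambda$. It achieves additive error $\varepsilon\Lambda$ with $O(nd+n^{1+\delta})$ space and saving

$$\Omega\!\left(\frac{\delta\sqrt\varepsilon}{\log^4(1/\varepsilon)}\right).$$

Taking $\varepsilon=(c-1)R/\Lambda$ gives the guarantee of NH at radius $R$ (Corollary 3.1). For fixed $c$ and $\delta$, the saving thus rises from order $R^2$ to nearly $\sqrt R$ on the unit ball. At the same time, the space drops from almost $n^2$ to $n^{1+\delta}$, and the dependence on the dimension drops from $d^2$ to $d$.

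The **Moment Scheme** (MS, Theorem 3.2) needs no search radius and returns an exact nearest point. It assumes that points and normal vectors have integer coordinates in $[-U,U]$, where $U^2d\le C\log n$ for a constant $C\ge2$. It uses $O(n^{1+\delta})$ space and has saving $\Omega(\delta^{3/2}/(\sqrt C\log^6(C/\delta)))$.

### 1.2 Related Work

**P2HNNS.** The best published online exponent we know is that of distance-sensitive hashing [6]. If some unit data vector is orthogonal to a unit query, it finds one with absolute inner product at most $\varepsilon$, with exponent $(1-\varepsilon^2)/(1+\varepsilon^2)$. Fast approximate halfspace queries are possible with $n^{O(1/\varepsilon^2)}$ space [11]. For the special case of Orthogonal Vectors in dimension $C\log n$, online structures with saving $\Omega(1/(C\log C))$ are known; see [13]. Andoni, Jiang, and Zharkov [4] study an approximate version of that one-sided problem.

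**Polynomial Method.** Valiant [21] used Chebyshev polynomials for batched NNS, and Alman and Williams [3] constructed probabilistic polynomials for symmetric functions. The closest work to ours is by Alman, Chan, and Williams [1], who multiply a Chebyshev polynomial by a threshold test on a sample. This gives saving $\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))$ for batched $(1+\varepsilon)$-NNS. In dimension $C\log n$, it gives saving about $C^{-1/2}$ for the exact smallest or largest Hamming distance.

Our polynomials adapt their construction, and Lemma 3.1 is a variant of the one in [3]. Two further difficulties arise here. A hyperplane has data on both sides, so the wanted inner product is not extremal. Also, a single query cannot use the fast matrix multiplication on which these algorithms rely. To obtain exact answers, MS uses the principle that few moments determine a bounded integer sequence [8, 16].

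**Matrix-Vector Products.** Larsen and Williams [17] obtain a subpolynomial speedup for online Boolean matrix-vector products. Alman and Vassilevska Williams [2] obtain polynomial savings for entries of thin products when both factors are preprocessed. Our possible query vectors are too numerous to preprocess in this way. The encoding in Section 3.3 draws on local decoding of Reed–Muller codes, on splitting a polynomial at half its degree [7, 12], and on confining unwanted terms to a small subspace, as in interference alignment and coded caching [9, 20].

## 2 PRELIMINARIES

We use a real RAM with Gaussian sampling for geometric computations. All other arithmetic is on integers, with its bit cost included. Logarithms are base 2 unless written $\ln$. The parameters $\varepsilon,\delta,C$ are fixed, and $n$ is sufficiently large. Constants in time, space, and probability bounds may depend on these parameters. Constants in degrees and savings are absolute.

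### 2.1 Random Projections

For nonzero $u,v$ and a standard Gaussian vector $g$, we have [10]

$$\Pr[\operatorname{sign}\langle g,u\rangle=\operatorname{sign}\langle g,v\rangle]=\frac12+\frac1\pi\arcsin\frac{\langle u,v\rangle}{\|u\|\|v\|}.\tag{2}$$

By Hoeffding's inequality, the average of $k$ i.i.d. bits differs from its mean by more than $\gamma$ with probability at most $2e^{-2k\gamma^2}$. By Chernoff's bounds, a binomial variable with mean $\mu$ lies outside $(3\mu/4,3\mu/2]$ with probability at most $2e^{-\mu/32}$.

### 2.2 Chebyshev Polynomials

The degree-$h$ Chebyshev polynomial $T_h$ satisfies $|T_h|\le1$ on $[-1,1]$, and it increases on $[1,\infty)$ from $T_h(1)=1$. For $0\le\gamma\le1/2$,

$$T_h(1+\gamma)\ge\tfrac12(1+\sqrt{2\gamma})^h\ge2^{h\sqrt{2\gamma}-1}.\tag{3}$$

We also need a discrete counterpart.

**Theorem 2.1 ([1, Theorem 1.2]):** *For integers $a,s\ge2$, there is a polynomial $P$ of degree $O(\sqrt{a\log(as)})$ with $|P(x)|\le1$ for $x\in\{0,\dots,a\}$ and $P(a+1)\ge s$.*

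This polynomial is explicit, and its rational coefficients can be computed in time polynomial in $a$ and $\log s$.

## 3 HYPERPLANE SEARCH SCHEMES

### 3.1 Overview

Both schemes turn points and queries into bit strings whose number of agreements reflects $\langle p,w\rangle$. They split $\mathcal D$ into groups of size $s\approx n^{5\eta/2}$. Each group is summarized by a few polynomials in the query bits, whose values indicate whether the group contains a point with a prescribed inner product.

Each polynomial has far more than $s$ coefficients, so evaluating it directly would be slower than scanning its group. We therefore encode many polynomials jointly. A query then obtains all their values at an amortized cost of about $\sqrt s$ each.

### 3.2 Window Polynomials

We first build polynomials that discard points far from the prescribed inner product.

**Lemma 3.1:** *Fix a power of two $K\ge2$, and let $k=K^2\ell$ for an integer $\ell\ge1$. For each $\mathcal A\subseteq\{0,\dots,k\}$, there is a polynomial $W_{\mathcal A}$ of degree $O(K\ell)$ that is integer-valued on $\{0,1\}^k$ and can be evaluated there in time $\mathrm{poly}(\ell)$. If $z_1,\dots,z_k$ are i.i.d. bits with any mean, then with probability $1-O(e^{-2\ell})$,*

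$$W_{\mathcal A}(z)=\mathbf 1[z_1+\dots+z_k\in\mathcal A]\quad\text{for every }\mathcal A.$$

PROOF. For an integer interval $I$ and $a\in I$, let

$$L_{I,a}(x)=\prod_{a'\in I\setminus\{a\}}\frac{x-a'}{a-a'}.$$

Set $L_{I,a}=0$ if $a\notin I$. On $I$, this polynomial is the indicator of $a$. It is integer-valued on all integers, being a product of two binomial coefficients or zero.

Put $J=2\log K$, $k_j=2^j\ell$, $Z_j=z_1+\dots+z_{k_j}$, and $\omega_j=\lceil2\sqrt{k_j\ell}\rceil$. Define

$$E_{0,a}=L_{[0,\ell],a}(Z_0),\qquad E_{j+1,a'}=\sum_{a=0}^{k_j}E_{j,a}\,L_{[2a-\omega_j,\,2a+\omega_j],a'}(Z_{j+1}).$$

Let $W_{\mathcal A}=\sum_{a\in\mathcal A}E_{J,a}$. Its degree is at most $\ell+2\sum_{j<J}\omega_j=O(K\ell)$, and the recurrence evaluates it in polynomial time.

The difference $Z_{j+1}-2Z_j$ is a sum of $k_j$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\omega_j$ with probability at most $2e^{-2\ell}$. If this happens for no $j<J$, induction gives $E_{j,a}=\mathbf 1[Z_j=a]$ for all $j$ and $a$. $\square$

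### 3.3 Asymmetric Encoding

The next lemma encodes a matrix so that its product with any Boolean vector can be recovered by reading little more than one stored number per row.

**Lemma 3.2:** *Let $b\ge2$ and $0<\nu\le1$. There are integers $N\le N'\le(1+\nu)N$ and $S\ge Nb$, with $\log S=O(\log^4(b/\nu))$, and linear maps*

$$\mathrm{Enc}:\mathbb Q^{N\times b}\to\mathbb Q^S,\qquad\mathrm{Dec}:\mathbb Q^{N'}\to\mathbb Q^N$$

*with the following property. For each $y\in\{0,1\}^b$, there is a map $\mathrm{Sel}_y$ that selects $N'$ of the $S$ coordinates and satisfies*

$$\mathrm{Dec}(\mathrm{Sel}_y(\mathrm{Enc}(X)))=Xy\quad\text{for all }X.\tag{4}$$

*All these maps can be computed from $b$, $\nu$, and $y$.*

PROOF. *Step 1: a locally decodable encoding of $y$.* Let $a=\lceil\log b\rceil$, and assign distinct strings $\sigma(j)\in\{0,1\}^a$ to the indices $j\in[b]$. Let $\mathcal G=\{0,\dots,2a^2-1\}^{2a}$, with coordinates indexed by $[a]\times\{0,1\}$. Define $u_y\in\mathbb Q^{\mathcal G}$ by

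$$u_y(\xi)=\sum_{j=1}^b y_j\prod_{h=1}^a\xi_{h,\sigma(j)_h}.$$

Its entries are nonnegative integers smaller than $b(2a^2)^a$.

Fix $j$, and let $v_j$ be the indicator vector of $\{(h,\sigma(j)_h):h\in[a]\}$. The polynomial $\tau\mapsto u_y(\xi+\tau v_j)$ has degree at most $a$, and its coefficient of $\tau^a$ is $y_j$. For a segment $\Gamma=\{\xi,\xi+v_j,\dots,\xi+av_j\}\subset\mathcal G$, define

$$\lambda_\Gamma(f)=\frac1{a!}\sum_{\tau=0}^a(-1)^{a-\tau}\binom a\tau f(\xi+\tau v_j).$$

Then $\lambda_\Gamma(u_y)=y_j$.

The first grid point of any line in direction $v_j$ has a zero coordinate in the support of $v_j$. Hence at most $a|\mathcal G|/(2a^2)$ such lines meet $\mathcal G$. Cut each line into disjoint segments, leaving at most $a$ points uncovered. This covers at least half of $\mathcal G$, so it gives $\pi_j|\mathcal G|$ segments with $\pi_j\ge1/(2a+2)$.

Let $V_j$ be the common kernel of the functionals $\lambda_\Gamma$ of these segments. For each segment, choose $\phi_\Gamma$ supported on $\Gamma$ with $\lambda_\Gamma(\phi_\Gamma)=1$. The vectors $\phi_\Gamma$, which we call *marked*, together with a basis of $V_j$ form a basis of $\mathbb Q^{\mathcal G}$. Let $r_\Gamma$ equal $u_y$ on $\Gamma$ and zero elsewhere. Since the segments are disjoint,

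$$r_\Gamma-y_j\phi_\Gamma\in V_j.\tag{5}$$

*Step 2: confining the error to a small subspace.* Put

$$H=\lceil64(a+1)\ln(4b/\nu)\rceil,\qquad N'=|\mathcal G|^H,\qquad\mu=\pi_jH.$$

Consider the tensor power of the above basis in $(\mathbb Q^{\mathcal G})^{\otimes H}=\mathbb Q^{N'}$. The *level* of a basis tensor is its number of marked factors. Call the tensor *typical* if its level lies in $(3\mu/4,3\mu/2]$. Let $\mathcal K_j$ be the span of the other basis tensors. The level of a uniformly random basis tensor is binomial with mean $\mu\ge32\ln(4b/\nu)$. Thus

$$\dim\mathcal K_j\le2e^{-\mu/32}N'\le\frac{\nu N'}{2b}.\tag{6}$$

Let $\beta$ be a typical basis tensor, with marked factors $\phi_{\Gamma_h}$ at the positions $h\in M$. For $I\subseteq M$, obtain $\beta_I$ from $\beta$ by putting $r_{\Gamma_h}$ at each $h\in I$ and $\phi_{\Gamma_h}-r_{\Gamma_h}$ at each $h\in M\setminus I$. Multilinearity gives $\sum_{I\subseteq M}\beta_I=\beta$. Define

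$$\Psi_j(\beta,y)=\sum_{I\subseteq M,\ |I|>|M|/2}\beta_I.$$

Set $\Psi_j(\beta,y)=0$ on the basis tensors that are not typical, and extend linearly in the first argument. We claim that

$$\Psi_j(x,y)-y_jx\in\mathcal K_j\quad\text{for every }x\in\mathbb Q^{N'}.\tag{7}$$

It suffices to check a typical $\beta$, since the other basis tensors lie in $\mathcal K_j$.

- If $y_j=0$, then every $r_{\Gamma_h}$ lies in $V_j$ by (5). Each $\beta_I$ with $|I|>|M|/2$ therefore expands into basis tensors of level at most $|M|-|I|<|M|/2$.
- If $y_j=1$, then every $\phi_{\Gamma_h}-r_{\Gamma_h}$ lies in $V_j$. The difference $\beta-\Psi_j(\beta,y)$ is the sum of the $\beta_I$ with $|I|\le|M|/2$. Each expands into basis tensors of level at most $|I|\le|M|/2$.

Since $|M|/2\le3\mu/4$, all these tensors lie in $\mathcal K_j$. This proves (7).

Moreover, the entry of $\Psi_j(x,y)$ at $i=(\xi_1,\dots,\xi_H)\in\mathcal G^H$ depends on $y$ only through the *address*

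$$\alpha_i(y)=(u_y(\xi_1),\dots,u_y(\xi_H)).$$

This address is the same for every $j$.

*Step 3: the maps.* Let $\mathcal K=\sum_j\mathcal K_j$ and $N=N'-\dim\mathcal K$. By (6), $N\ge(1-\nu/2)N'$, so $N'\le(1+\nu)N$. Choose a surjection $\mathrm{Dec}:\mathbb Q^{N'}\to\mathbb Q^N$ with kernel $\mathcal K$, and a right inverse $E$ of it.

Index the coordinates of $\mathrm{Enc}(X)$ by pairs $(i,\alpha)$, where $\alpha$ ranges over $\{0,\dots,b(2a^2)^a-1\}^H$. Let $X_j$ be column $j$ of $X$. At $(i,\alpha)$, store entry $i$ of $\sum_j\Psi_j(EX_j,y)$ for any $y$ with $\alpha_i(y)=\alpha$, or zero if there is no such $y$. This is well defined and linear in $X$. Let $\mathrm{Sel}_y$ select the coordinates $(i,\alpha_i(y))$. By (7),

$$\mathrm{Dec}\sum_j\Psi_j(EX_j,y)=\sum_jy_j\,\mathrm{Dec}(EX_j)=Xy.$$

Finally, $S=(b(2a^2)^{3a})^H$. Hence $S\ge Nb$ and $\log S=O(\log^4(b/\nu))$. $\square$

**Joint Evaluation.** We apply Lemma 3.2 only with constant $b$ and $\nu$. Its tensor powers evaluate polynomials.

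**Lemma 3.3:** *There is an absolute constant $A\ge1$ for which the following holds. Fix an integer $\kappa\ge2$, and put $\Xi=2^{A\kappa\ell\log^4\kappa}$. Let $F_1,\dots,F_g:\{0,1\}^m\to\mathbb Z$ have degree at most $\kappa\ell$, where $m\le\kappa^4\ell$. Suppose each of their values has $\mathrm{poly}(\ell)$ bits and can be computed in time $2^\ell\mathrm{poly}(\ell)$.*

*Then they can be preprocessed deterministically in time and space $g\,\Xi\,\mathrm{poly}(\ell)$. Afterwards, for any $y$, all the values $F_1(y),\dots,F_g(y)$ can be computed in total time $(g+\Xi)\,2^{\ell/2}\mathrm{poly}(\ell)$.*

PROOF. Put $D=\kappa\ell$. There are at most $\binom{m+D}{D}=2^{O(D\log\kappa)}$ multilinear monomials of degree at most $D$. Möbius inversion gives each coefficient from at most $2^D$ values. This fits in the preprocessing bound.

Let $L=\lceil64\log\kappa\rceil$ and $B=\lceil\ell/L\rceil$. After padding, split $y$ into $B$ blocks of $\kappa^4L$ bits, and append a constant 1 to each block. This gives $y^{(1)},\dots,y^{(B)}\in\{0,1\}^b$ with $b=\kappa^4L+1$.

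Using the constant coordinates, write every monomial as a product of exactly $D$ block coordinates, in nondecreasing order of their blocks. The number of possible block lists $\mathbf k=(k_1\le\dots\le k_D)$ is at most

$$\binom{D+B}{B}\le(e(\kappa L+1))^B\le2^{BL/4}=O(2^{\ell/4}).$$

Each $F_i$ is thus a sum, over the lists $\mathbf k$, of a $D$-linear form evaluated at $y^{(k_1)},\dots,y^{(k_D)}$.

Apply Lemma 3.2 with this $b$ and $\nu=1/(8\kappa)$, so that $\log S=O(\log^4\kappa)$. Divide the polynomials into bundles of $N^D$, padding the last bundle with zeros, and index each bundle by $[N]^D$. For one bundle and one list $\mathbf k$, the coefficients form a tensor $\mathcal X\in(\mathbb Q^{N\times b})^{\otimes D}$. We store $\mathrm{Enc}^{\otimes D}\mathcal X$. Applying one factor at a time [23] computes it in $O(DS^{D+1})$ operations. For large enough $A$, this proves the preprocessing bound and ensures $N^D\le\Xi$.

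By (4), the vector

$$\mathrm{Dec}^{\otimes D}\left(\mathrm{Sel}_{y^{(k_1)}}\otimes\dots\otimes\mathrm{Sel}_{y^{(k_D)}}\right)\mathrm{Enc}^{\otimes D}\mathcal X$$

lists the contributions of $\mathbf k$ to all $N^D$ polynomials of the bundle. To compute it, we read $(N')^D$ stored entries and apply $\mathrm{Dec}$ one factor at a time. This takes $O(D(N')^{D+1})$ operations, and

$$(N')^D\le e^{\nu D}N^D\le2^{\ell/4}N^D.$$

Summing over the lists and the at most $g/N^D+1$ bundles gives the query bound. The matrices $\mathrm{Enc}$ and $\mathrm{Dec}$ have constant size. After clearing their denominators, every intermediate number has $\mathrm{poly}(\ell)$ bits. $\square$

**Common Parameters.** Each scheme chooses a constant power of two $K$. Its polynomials have degree $O(K\ell)$ and at most $64K^4\ell$ variables. Let $\kappa$ be a sufficiently large absolute integer multiple of $K$, so that Lemma 3.3 applies. Set

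$$\eta=\frac{\delta}{5A\kappa\log^4\kappa},\qquad\ell=\left\lfloor\tfrac52\eta\log n\right\rfloor,\qquad s=2^\ell.\tag{8}$$

Then $s\le\Xi\le n^{\delta/2}\le\sqrt n$ and $\sqrt s=\Omega(n^{5\eta/4})$.

Partition $\mathcal D$ arbitrarily into $\lceil n/s\rceil$ groups of at most $s$ points. Each group will have $\mathrm{poly}(\ell)$ polynomials. By Lemma 3.3, they can be indexed in $O(n^{1+\delta})$ time and space. All of them can then be evaluated at one query in time

$$(n/\sqrt s)\,\mathrm{poly}(\ell)=O(n^{1-\eta}).\tag{9}$$

Each scheme also defines when a point is *regular* for a query. A fixed point is irregular with probability $O(e^{-2\ell})$. By a union bound and Markov's inequality, the following holds except with probability $O(s^2e^{-2\ell})=O(n^{-\eta})$:

> $(\ast)$ The group of $p^*$ contains only regular points, and at most $n/s^2$ points of $\mathcal D$ are irregular.

### 3.4 Peak Scheme

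**Object Extending.** Translate and rescale so that $\|p\|\le1$ for all $p\in\mathcal D$, and normalize $\|w\|=1$. Let $K$ be the least power of two with $K^2\ge16/\varepsilon$. For $r\in[-1,1]$, define

$$o_p=(p;\sqrt{1-\|p\|^2};1),\qquad q_r=(w;0;-r).$$

Then $\langle o_p,q_r\rangle=\langle p,w\rangle-r$ and $\sqrt2\le\|o_p\|\|q_r\|\le2$.

Draw $m=64K^4\ell$ independent Gaussian vectors. The signs of their inner products with $o_p$ and $q_r$ give strings $x(p),y(r)\in\{0,1\}^m$. For a string $y$, put

$$z_i=\mathbf 1[x_i(p)=y_i],\qquad t=z_1+\dots+z_m.$$

Each $z_i$ is affine in $y_i$. At $y=y(r)$, the bits $z_i$ are i.i.d. Their mean $\theta$ satisfies, by (2),

$$\frac{|\langle p,w\rangle-r|}{2\pi}\le|\theta-\tfrac12|\le\frac{|\langle p,w\rangle-r|}{2}.$$

Call $p$ *close* to $r$ if $|\langle p,w\rangle-r|\le1/(4K^2)$, and *far* from $r$ if $|\langle p,w\rangle-r|>\varepsilon/2$. Close points have $|\theta-\frac12|\le1/(8K^2)$, and far points have $|\theta-\frac12|>1/K^2$.

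**Peak Polynomial.** Let $k=K^2\ell$ and $Z=z_1+\dots+z_k$. Let $W$ be the polynomial of Lemma 3.1 for $\mathcal A=\{a:|a/k-\frac12|\le2/K\}$. Define

$$\zeta=K^2\left(\frac tm-\frac12\right),\qquad f_p(y)=W(z_1,\dots,z_k)\;T_{15K\ell}\!\left(1+\frac{1/4-\zeta^2}{8K^2}\right).\tag{10}$$

This polynomial has degree $O(K\ell)$. Its values have a common denominator with $\mathrm{poly}(\ell)$ bits, which we clear when applying Lemma 3.3.

Call $p$ *regular* for $r$ if, at $y=y(r)$, the conclusion of Lemma 3.1 holds and

$$|Z/k-\theta|\le1/K,\qquad|t/m-\theta|\le1/(8K^2).$$

By Lemma 3.1 and Hoeffding's inequality, this fails with probability $O(e^{-2\ell})$.

**Lemma 3.4:** *If $p$ is regular for $r$, then $f_p(y(r))\ge-1$. If it is also far from $r$, then $f_p(y(r))\le1$. If it is also close to $r$, then $f_p(y(r))\ge2s$.*

PROOF. Regularity gives $W\in\{0,1\}$. If $W=0$, the first two claims are immediate. If $W=1$, then $|\theta-\frac12|\le3/K$, so $|\zeta|\le4K$. The argument of the Chebyshev polynomial is then at least $-1$, which proves the first claim. A far point has $|\zeta|>7/8$, so the argument is also at most 1. This proves the second claim.

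A close point has $|Z/k-\frac12|\le2/K$, so $W=1$. It also has $|\zeta|\le1/4$, so the argument is at least $1+\gamma$ with $\gamma=3/(128K^2)$. Since $\sqrt{2\gamma}\ge1/(5K)$, inequality (3) gives $f_p(y(r))\ge2^{3\ell-1}\ge2s$. $\square$

**Indexing Phase.** We store the points and the Gaussian vectors. For each group $G$, we form $F_G=\sum_{p\in G}f_p$, and we index these polynomials with Lemma 3.3.

**Query Phase.** The query tries a constant number of offsets $r$.

> **Algorithm 1: P2HNNS of PS**
>
> 1. For each multiple $r$ of $1/(2K^2)$ in $[-1,1]$:
>    - compute $y(r)$ and all the values $F_G(y(r))$;
>    - flag the groups with $F_G(y(r))>s$;
>    - scan the first $\lfloor n/s^2\rfloor+1$ flagged groups, or all of them if there are fewer.
> 2. Return a scanned point minimizing $d_{P2H}(\cdot,q)$, or any point if none was scanned.

**Theorem 3.1:** *Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$, and let $\mathcal D$ lie in a given ball of radius $\Lambda$. PS uses $O(nd+n^{1+\delta})$ space, $O(nd\log n+n^{1+\delta})$ indexing time, and $O(dn^{1-\eta})$ query time, where*

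$$\eta=\Omega\!\left(\frac{\delta\sqrt\varepsilon}{\log^4(1/\varepsilon)}\right).$$

*For each fixed query $q$, with probability $1-O(n^{-\eta})$, it returns $p\in\mathcal D$ with*

$$d_{P2H}(p,q)\le d_{P2H}(p^*,q)+\varepsilon\Lambda.$$

PROOF. Rescale to $\Lambda=1$. The point $p^*$ is close to some offset $r$ tried by Algorithm 1. Assume $(\ast)$ for this $r$.

By Lemma 3.4, the group of $p^*$ has value at least $2s-(s-1)>s$, so it is flagged. A flagged group containing only far points must contain an irregular point. There are therefore at most $\lfloor n/s^2\rfloor$ such groups. Either all flagged groups are scanned, including that of $p^*$, or more than $\lfloor n/s^2\rfloor$ of them are scanned. In both cases, some scanned point $p$ is not far from $r$. For this point,

$$|\langle p,w\rangle-\langle p^*,w\rangle|\le\varepsilon/2+1/(4K^2)\le\varepsilon.$$

The accuracy guarantee follows from (1).

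Computing the strings $x(p)$ takes $O(nd\log n)$ time. The remaining indexing costs were bounded in Section 3.3. For each offset, the query spends $O(d\log n)$ time on $y(r)$, the time (9) on evaluation, and $O(d(n/s+s))$ time on scanning. Finally, $\kappa=\Theta(\varepsilon^{-1/2})$, so (8) gives the stated $\eta$. $\square$

**Corollary 3.1:** *Fix $c>1$ and the ratio $R/\Lambda>0$, and put $\varepsilon=\min\{1/2,(c-1)R/\Lambda\}$. With the bounds and success probability of Theorem 3.1, PS returns $p$ with*

$$d_{P2H}(p,q)\le c\cdot\max\{R,\ d_{P2H}(p^*,q)\}.$$

PROOF. The additive error is at most $(c-1)R$. $\square$

### 3.5 Moment Scheme

We now assume that $p$ and $w$ have integer coordinates in $[-U,U]$, where $U^2d\le C\log n$. The offset $q_d$ remains arbitrary. A polynomial that isolates one integer inside a window would have too high a degree. MS instead recovers the counts in the window one at a time, starting from its upper end.

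**Object Extending.** For an integer $a\in[-U,U]$ and $u\in[2U]$, let $\chi_u(a)=1$ if $u\le U+a$, and let $\chi_u(a)=-1$ otherwise. Then $\sum_u\chi_u(a)=2a$. Hence the strings

$$(\chi_u(p_i))_{i,u,v}\qquad\text{and}\qquad(\chi_v(w_i))_{i,u,v}$$

have length $m_0=4U^2(d-1)$ and agree in exactly $m_0/2+2\langle p,w\rangle$ positions.

Let $K\ge2$ be the least power of two with $K^3\eta\ge2C$, where $\eta$ depends on $K$ through (8). Then

$$K=O\big(\sqrt{C/\delta}\,\log^2(C/\delta)\big).\tag{11}$$

For large $n$, we have $\ell\ge2\eta\log n$, and so $m:=K^3\ell\ge m_0$. Pad both strings to length $m$ with equal symbols, and regard them as bit strings $x(p)$ and $y$. Their number of agreements $t_p$ is affine in $y$, and it determines $\langle p,w\rangle$.

**Indexing Phase.** Sample $k=K^2\ell$ positions independently and uniformly from $[m]$. The agreement bits of $p$ at these positions are i.i.d. with mean $t_p/m$. Let $Z_p$ be their sum. For each $v\in\{0,\dots,m\}$, let $W_{p,v}$ be the polynomial of Lemma 3.1 on these bits, for the set

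$$\{a:|a/k-v/m|\le1/K\}.$$

Put $\Delta=2K^2\ell$. By Theorem 2.1, there is a polynomial $P$ of degree $h=O(K\ell)$ with $|P|\le1$ on $\{0,\dots,2\Delta\}$ and $P(2\Delta+1)\ge3s$. For every group $G$, every $v$, and every $0\le j\le h$, we index the moment

$$F_{G,v,j}(y)=\sum_{p\in G}W_{p,v}\;t_p^{\,j}\tag{12}$$

with Lemma 3.3. These polynomials have degree $O(K\ell)$.

Call $p$ *regular* if the conclusion of Lemma 3.1 holds for its sampled bits and $|Z_p/k-t_p/m|\le1/K$. This fails with probability $O(e^{-2\ell})$.

**Lemma 3.5:** *There is a procedure that takes the values $F_{G,v,0}(y),\dots,F_{G,v,h}(y)$ and runs in $\mathrm{poly}(\ell)$ time. If all points of $G$ are regular, it returns the number of $p\in G$ with $t_p=v$.*

PROOF. Suppose all points of $G$ are regular. Let $n_u$ count those with $W_{p,v}=1$ and $t_p=u$. By regularity, $t_p=v$ implies $W_{p,v}=1$, so $n_v$ is the wanted number. Also, $W_{p,v}=1$ implies $|t_p-v|\le2m/K=\Delta$. Thus $n_u=0$ outside $[v-\Delta,v+\Delta]$.

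Since $F_{G,v,j}(y)=\sum_un_uu^j$, we can compute $\sum_un_uQ(u)$ for every polynomial $Q$ of degree at most $h$. We recover $n_a$ for $a=v+\Delta,v+\Delta-1,\dots,v$, in this order.

Suppose $n_u$ is known for all $u>a$. Take $Q(u)=P(u-a+2\Delta+1)$ and subtract the known terms from the sum. What remains is

$$n_aP(2\Delta+1)+\sum_{u=v-\Delta}^{a-1}n_uP(u-a+2\Delta+1).$$

The arguments of $P$ in the last sum lie in $\{1,\dots,2\Delta\}$, so that sum has absolute value at most $s$. Dividing by $P(2\Delta+1)\ge3s$ and rounding to the nearest integer gives $n_a$ exactly.

There are $O(\ell)$ steps, each on numbers with $\mathrm{poly}(\ell)$ bits. This time bound also holds when some point is irregular. $\square$

**Query Phase.** The query tries every possible agreement count.

> **Algorithm 2: P2HNNS of MS**
>
> 1. Compute $y$ and all the moments (12).
> 2. For each $v\in\{0,\dots,m\}$:
>    - flag the groups for which Lemma 3.5 returns a positive number;
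>    - scan the first $\lfloor n/s^2\rfloor+1$ flagged groups, or all of them if there are fewer.
> 3. Return a scanned point minimizing $d_{P2H}(\cdot,q)$, or any point if none was scanned.

**Theorem 3.2:** *Fix $C\ge2$ and $\delta\in(0,1]$. Suppose the data points and query normal vectors have integer coordinates in $[-U,U]$, where $U^2d\le C\log n$. MS uses $O(n^{1+\delta})$ space and indexing time, and $O(n^{1-\eta})$ query time, where*

$$\eta=\Omega\!\left(\frac{\delta^{3/2}}{\sqrt C\,\log^6(C/\delta)}\right).$$

*For each fixed query, it returns an exact nearest point with probability $1-O(n^{-\eta})$.*

PROOF. Assume $(\ast)$, and consider $v=t_{p^*}$. By Lemma 3.5, the group of $p^*$ is flagged. A flagged group with no point satisfying $t_p=v$ must contain an irregular point, so there are at most $\lfloor n/s^2\rfloor$ such groups. Hence some scanned point has $t_p=t_{p^*}$. It has the same inner product with $w$ as $p^*$, and therefore the same distance to the hyperplane.

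Each group has $(m+1)(h+1)=\mathrm{poly}(\ell)$ polynomials, so the indexing bound of Section 3.3 and the evaluation bound (9) apply. Decoding and scanning take $(n/s+s)\,\mathrm{poly}(\ell)$ time. Substituting (11) into (8) gives the stated $\eta$. $\square$

## 4 COMPARISON

We compare exponents only and report no experiments. Table 1 considers data in the unit ball and additive error $\varepsilon\to0$. For NH, we take $R=\varepsilon$ and $c=2$. Factors depending on the dimension and subpolynomial factors are omitted.

**Table 1: Savings $\eta$ for query time $n^{1-\eta}$**

| Method | Queries | Space | Saving |
|---|---|---|---|
| NH [14] | online | $n^{2-\eta}$ | $\Theta(\varepsilon^2)$ |
| Distance-sensitive hashing [6], unit vectors | online | $n^{2-\eta}$ | $2\varepsilon^2/(1+\varepsilon^2)$ |
| Any list-of-points structure [5] | online | at most $n^2$ | $O(\varepsilon)$ |
| [1] with the transformation of [14] | batch of $n$ | – | $\Omega(\varepsilon^{2/3}/\log(1/\varepsilon))$ |
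| PS | online | $n^{1+\delta}$ | $\Omega(\delta\sqrt\varepsilon/\log^4(1/\varepsilon))$ |

**Hashing.** Take random normalized sign vectors in dimension $\log^2n$, and let $w$ be a noisy copy of one of them with correlation $2\varepsilon$. With high probability, the hyperplane $\langle x,w\rangle=2\varepsilon$ is at distance $o(1)$ from that point and at distance $2\varepsilon-o(1)$ from all others. Additive error $\varepsilon$ therefore identifies the planted point. For this instance, the list-of-points lower bound [5] with space $n^{1+\rho_u}$ and query time $n^{\rho_q}$ reads

$$\sqrt{\rho_q}+2\varepsilon\sqrt{\rho_u}\ge\sqrt{1-4\varepsilon^2}.$$

For $\rho_u\le1$, this gives the third row. PS lies outside that model because its cells hold linear combinations of polynomial coefficients rather than lists of points.

**Batched Queries.** The quadratic transformation of [14] turns additive error $\varepsilon$ into NNS with approximation $1+\Theta(\varepsilon^2)$. Applying [1] gives the fourth row. With $\delta=1/2$, PS improves on that bound for small $\varepsilon$, even when indexing time is included.

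**Exact Queries.** For constant $U$ and dimension $C\log n$, the polynomials of [3] detect a prescribed inner product in batches with saving about $1/C$. The saving of about $1/\sqrt C$ in [1] concerns extremal values. For fixed $\delta$, MS attains the latter saving up to logarithmic factors, for every prescribed value and for a single query.

## 5 CONCLUSION

For fixed $\delta$, P2HNNS with additive error $\varepsilon$ in the unit ball admits $O(nd+n^{1+\delta})$ space and a query saving of nearly $\sqrt\varepsilon$. For bounded integer inputs in logarithmic dimension, the same evaluation index supports exact queries. The improvements require $\varepsilon$ to be sufficiently small, or $C$ sufficiently large, and the constants make both schemes impractical in their present form. We do not show that either saving is optimal. In particular, we leave open whether hyperplane queries can reach the saving of about $\varepsilon^{1/3}$ known for batched point queries.
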